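# Early Exit as Coding with Reject Option: the Optimal Budget in Parameter Bits and, for Independent Subtasks, in Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Early Exit methods share a computation budget among the heads of a given network. We ask how small this budget can be when the network itself may be chosen freely. We consider a task drawn from a known prior on a finite input space, and first measure the budget by the average number of parameter bits read, in a fixed order, before exiting. Up to a lower order term, the optimal budget is the smallest area under the curve that gives the information of a classifier with reject option as a function of its coverage. For many independent copies of a task we count all computation, and obtain the asymptotically exact number of Boolean gates, in closed form for uniform random labels. For noiseless tasks, an explicit confidence-based procedure matches every Early Exit network up to a constant factor in risk and a logarithmic factor in bits read. For these tasks we also bound the budget from below by the sum of the squared learning curve.

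## 1 Introduction

Running a large model on every input is wasteful when many inputs are easy. Early Exit networks (Teerapittayanon et al., 2016) attach heads to intermediate layers so that such inputs can leave sooner. In Budgeted Batch Classification (Huang et al., 2018), the aim is the best accuracy for a prescribed average cost. Valade, Hebiri and Gay (2025) view each head as a classifier with reject option. Their method, EERO, chooses exit probabilities $\varepsilon^\ell$ subject to $\sum_\ell\varepsilon^\ell B^\ell\le B$, where $B^\ell$ is the cost of head $\ell$, and calibrates the rejection rates on unlabeled data.

In this line of work the heads and their costs are given. This leaves open the question behind it: *what is the smallest budget with which any Early Exit network reaches a given risk?* For static models, rate–distortion theory answers the corresponding question about size. We show that the reject option leads to such a theory for Early Exit.

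**Contributions.** Throughout, the input space is finite and the task is drawn from a known prior.

(i) For every prior and input distribution, the optimal budget in parameter bits lies between an information quantity $A$ and $A+13\sqrt{(A+2)\log(A+2)}$ (Theorem 3.3). The lower bound covers all architectures, training methods and exit rules that read the parameters in a fixed order.

(ii) For $N$ independent copies of any task, the optimal budget in Boolean gates is $(b+o(1))N/\log N$, where $b$ is given by a formula involving one copy (Theorem 3.5). We compute $b$ in two basic cases.

(iii) For noiseless tasks with $K$ classes, if some network has risk $D\in(0,1/3]$ and reads $B\ge1$ bits, then an explicit procedure based on Bayesian confidence has risk at most $6D$ and reads at most $30B\log(K/D)$ bits (Theorem 3.6).

(iv) For noiseless tasks, we bound the budget through the learning curve. If this curve and the rejection rate of the Bayesian learner both decay as $n^{-\alpha}$ with $\alpha<1/2$, the cost per copy falls from about $D^{1-1/\alpha}$ without exits to about $D^{2-1/\alpha}$ (Corollary 3.8).

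The upper bounds in (i) and (iii) count parameter reads only and are not computationally efficient constructions. The gate count in (ii) includes every operation at inference.

Section 2 reviews related work. Section 3 presents the framework and the main results. Section 4 solves examples and draws a consequence for separately optimized heads. Proofs are in the Supplementary Material.

## 2 Related work

Most theory for adaptive inference fixes the available stages. Jitkrittum et al. (2023) study when confidence is the right deferral score. Streeter (2018) approximates the cheapest cascade from a pool of abstaining models, and Hor et al. (2024) bound the gain of an oracle choosing among given models. Liu et al. (2026) give consistent losses for joint training with prescribed stage costs. Guo et al. (2026) prove generalization bounds, and Koyuncu (2026) derives compute–accuracy curves in Gaussian models. Our bounds optimize over the architecture as well.

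The closest precedent is in circuit complexity. Chashkin (1997, 2017) studies straight-line programs with conditional stop and finds the order of magnitude of the average cost of exact computation for several classes of Boolean functions. Splitting a table and stopping after each part goes back to this work. Pippenger (1977) relates static circuit size to information theory, building on Lupanov (1958). To our knowledge, the exact trade-off between average cost and risk was not known.

Our codes are successive refinement codes (Equitz and Cover, 1991; Rimoldi, 1994), built with the strong functional representation lemma of Li and El Gamal (2018). The new feature is that each input decides when to stop reading. Links between learning curves and static description length are classical (Dawid, 1984; Haussler et al., 1994; Jeon and Van Roy, 2022).

The procedure of Section 3.3 borrows two ingredients: the geometric exit law of Huang et al. (2018), and stopping at a rate inversely proportional to the current loss, from Ma and Tzamos (2023). It is related to self-directed learning (Goldman and Sloan, 1994). Comparing areas is in the spirit of the analysis of min-sum set cover (Feige et al., 2004).

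## 3 Method

### 3.1 Statistical framework – early exit with reject option

Let $X$ have a distribution $\mu$ with full support on a finite set $\mathcal X$, and let $K\ge2$. A *task* $\theta$, from a finite set $\mathcal T$, specifies the probabilities $p_k^\theta(x)$ of the labels $k\in[K]$ given $x$. The task $\Theta$ is random and independent of $X$. A classifier $g$ may be random and depend on $\Theta$. Its excess risk is
$$\mathcal E(g)=\mathbb E\Big[\max_k p_k^\Theta(X)-p^\Theta_{g(X)}(X)\Big].$$
The problem is *noiseless* if the label is $Y=f_\Theta(X)$, as when the goal is to reproduce a large model. Then $\mathcal E(g)=\mathbb P(g(X)\ne Y)$.

We write $\mathfrak R$ for rejection. Logarithms, entropies and mutual informations are in base 2. We set
$$\varphi(u)=-u\log u-(1-u)\log(1-u)+u\log(K-1),$$
which is concave on $[0,1]$ and increasing on $[0,1-1/K]$.

**Definition 3.1.** An *Early Exit network* consists of a random seed $\omega$ independent of $(\Theta,X)$, a binary parameter string $w=w(\Theta,\omega)$, and an architecture $\Phi$. After reading $t$ bits, it computes $\Phi(x,\omega,w_{1:t})\in[K]\cup\{\mathfrak R\}$. It outputs the first value other than $\mathfrak R$, at a time $\tau(x)$ that must be almost surely finite. Its *budget* is $\mathbb E\,\tau(X)$. We denote by $B^*(D)$ the infimum of the budget over networks with excess risk at most $D$.

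The map $\Phi$ is arbitrary and may depend on $\mu$ and on the prior. Consider a usual network with a fixed architecture and $q$-bit parameters, in which each operation uses at most one new parameter. Listing the parameters by first use shows that it needs at least $B^*(D)/q$ operations on average. This covers thresholds, patience and learned exit gates. It does not cover routing, where different inputs read the parameters in different orders.

### 3.2 The optimal budget

#### 3.2.1 Budget in parameter bits

**Definition 3.2.** An *exit schedule* is a random ordering of $\mathcal X$ together with a label $g(x)$ for each input, jointly distributed with $\Theta$. For $\varepsilon\in[0,1]$, let $W_\varepsilon$ be the shortest initial segment of this labeled list with $\mu$-mass at least $\varepsilon$. Define
$$A(D)=\inf\Big\{\int_0^1 I(\Theta;W_\varepsilon)\,d\varepsilon\ :\ \mathcal E(g)\le D\Big\}.$$

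The segment $W_\varepsilon$ describes a classifier that rejects with probability at most $1-\varepsilon$, together with the order in which it accepts. The definition involves neither architectures nor codes.

**Theorem 3.3.** For every $\mu$, every prior, every $D\ge0$ and every $\eta>0$, with $A=A(D)$,
$$A\ \le\ B^*(D)\ \le\ (1+\eta)A+\Big(1+\frac1\eta\Big)\big(\log(1+\eta A)+5\big).$$
In particular, $B^*(D)\le A+13\sqrt{(A+2)\log(A+2)}$.

A static model pays for the information of a classifier at full coverage, whereas Early Exit pays for the average over all coverages. The remainder does not depend on $|\mathcal X|$, $|\mathcal T|$ or $K$.

#### 3.2.2 Budget in gates

We now count all computation. The *$N$-fold problem*, with $N=2^n$, has independent tasks $\Theta_1,\dots,\Theta_N$ drawn from the prior. An input is a pair $(i,x)$, with $i$ uniform and $x\sim\mu$, and its label follows task $\Theta_i$. Let $B_N^*(D)$ be its optimal budget in bits.

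A *circuit with exits* is a sequence of two-input Boolean gates and heads. It receives the $n$ bits of $i$, a fixed binary code for $x$, and the constants. A head reads $k_0=\lceil\log(K+1)\rceil$ existing wires. The zero word means $\mathfrak R$, and any other word stops the computation with a label, according to a fixed code. A gate costs 1. A head costs $3k_0$, which is enough gates to latch its answer. The circuit may be random, may depend arbitrarily on the tasks, and may have any number of heads. Let $G_N^*(D)$ be the infimum of the expected cost at excess risk at most $D$.

**Definition 3.4.** A *chain* is a finite sequence of random classifiers $h^1,\dots,h^M:\mathcal X\to[K]\cup\{\mathfrak R\}$, jointly distributed with a single task $\Theta$, where $h^M$ never rejects. It predicts with the first head that accepts. Let $\varepsilon^\ell$ be the probability that this head is $h^\ell$. Define
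$$b(D)=\inf\Big\{\sum_{\ell=1}^M\varepsilon^\ell\,I(\Theta;h^1,\dots,h^\ell)\ :\ \text{the chain has excess risk at most }D\Big\}.$$

With the restriction $M=1$, this is the rate–distortion function $R(D)$, which governs static models.

**Theorem 3.5.** For every fixed problem and every $D\ge0$, as $N\to\infty$,
$$\frac{B_N^*(D)}{N}\to b(D)\qquad\text{and}\qquad\frac{\log N}{N}\,G_N^*(D)\to b(D).$$

The optimal budget thus has the form $\sum_\ell\varepsilon^\ell B^\ell$ of the constraint in EERO, with the cost of a head replaced by the information that it and its predecessors hold about the task.

### 3.3 Data-driven procedure

In this section the problem is noiseless. The codes behind Theorem 3.3 use full knowledge of the task. We show that labels and confidence scores are almost as good.

#### 3.3.1 Heads trained by spot checks

At each step, a fraction $1/\lambda$ of the remaining inputs exits, with a preference for confident ones. One of the *exiting* inputs is then labeled.

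**Algorithm 1 (spot checks).** Fix an integer $\lambda\ge2$. Set $\nu_0=\mu$ and $s_t=(1-1/\lambda)^t$. For $t=0,1,\dots$:

1. Compute the posterior of $\Theta$ given $(X_j,Y_j)_{j<t}$. Let $g_t(x)$ be the most probable label of $x$, and $r_t(x)$ the posterior probability that it is wrong.
2. Set $\sigma_t(x)=\nu_t(x)\min\{1,\kappa_t/r_t(x)\}$, with $\kappa_t>0$ chosen so that $\sigma_t$ has mass $s_t/\lambda$. If the inputs with $r_t=0$ already have $\nu_t$-mass at least $s_t/\lambda$, set $\kappa_t=0$ and take for $\sigma_t$ the appropriate fraction of their mass.
3. Set $\nu_{t+1}=\nu_t-\sigma_t$. Draw $X_t$ proportionally to $\sigma_t$ and record $Y_t=f_\Theta(X_t)$.

The parameters of the resulting network are the recorded labels, in compressed form. An input $x$ that reaches head $t$ exits there with probability $\sigma_t(x)/\nu_t(x)$ and receives the label $g_t(x)$. Define the discounted mistake rate of the learner by
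$$D_\lambda=\frac1\lambda\sum_{t\ge0}s_t\,\mathbb P\big(g_t(X_t)\neq Y_t\big).$$

**Theorem 3.6.** For every noiseless problem and every integer $\lambda\ge2$, this network has risk $D_\lambda$ and budget at most $e\lambda\varphi(D_\lambda)+2$. Moreover,
$$D_\lambda\ \le\ 3\,\inf_{D\ge0}\Big\{D+\frac{B^*(D)}{\lambda-1}\Big\}.$$
In particular, if some network has risk at most $D\in(0,1/3]$ and budget at most $B$, with $B\ge1$, then $\lambda=1+\lceil B/D\rceil$ gives risk at most $6D$ and budget at most $30B\log(K/D)$.

This oracle inequality holds against all Early Exit networks, with no margin or smoothness assumption. It also shows that the mistakes of one learner determine the optimal trade-off up to a logarithm, since it gives
$$\frac{\lambda D_\lambda}{6}\ \le\ \inf_{D\ge0}\{B^*(D)+\lambda D\}\ \le\ \lambda D_\lambda+e\lambda\varphi(D_\lambda)+2 .$$

#### 3.3.2 Budget and learning curves

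Now let $(X_j,Y_j)_{j\ge1}$ be an ordinary sample, with the $X_j$ i.i.d. from $\mu$. The log-loss learning curve is
$$L_n=H\big(Y_{n+1}\mid X_{n+1},(X_j,Y_j)_{j\le n}\big).$$
For $D>0$, consider the rule of Chow (1970) that accepts an input when its posterior error probability is at most $D$. Let $\rho_n$ be the probability that this rule rejects a fresh input at all the sample sizes $0,\dots,n$.

**Proposition 3.7.** For every noiseless problem and $0<D\le1-1/K$,
$$B^*(D)\ \ge\ b(D)\ \ge\ \frac1{2\log K}\sum_{n\ge0}\big(L_n-\varphi(D)\big)_+^2,\qquad b(2D)\le\sum_{n:\rho_n>D}\rho_nL_n .$$
For static models, $R(D)\ge\sum_n(L_n-\varphi(D))_+$ and $R(2D)\le\sum_{n:\rho_n>D}L_n$.

**Corollary 3.8.** In the same setting, let $\alpha\in(0,1)$ and $0<c\le C$. Suppose that, for all $n\le(C/D)^{1/\alpha}$,
$$c(n+1)^{-\alpha}\le L_n\le C(n+1)^{-\alpha}\qquad\text{and}\qquad\rho_n\le C(n+1)^{-\alpha}.$$
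Put $\tilde D=D\log(1/D)$. For small $D$, with constants depending only on $\alpha,c,C,K$:

- $\tilde D^{1-1/\alpha}\lesssim R(2D)\lesssim D^{1-1/\alpha}$;
- if $\alpha<1/2$, then $\tilde D^{2-1/\alpha}\lesssim b(2D)\lesssim D^{2-1/\alpha}$;
- if $\alpha>1/2$, then $b(2D)\lesssim1$.

Under these conditions, a static model pays the sum of the learning curve and Early Exit pays the sum of its square. The conditions hold for independent uniform labels when $\mu(x)\propto x^{-1/(1-\alpha)}$ on a long enough range of integers, as in the model of Hutter (2021). There, $\rho_n=L_n/\log K=\sum_x\mu(x)(1-\mu(x))^n$.

## 4 Examples

Let each copy consist of a single input with label $\Theta$. The $N$-fold problem is then to memorize $N$ independent labels.

### 4.1 Exact budgets for random labels

For uniform labels, $R(D)=\psi(\min\{D,1-1/K\})$, where $\psi=\log K-\varphi$.

**Proposition 4.1.**

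(a) Let $\Theta$ be uniform on $[K]$ and $0<D<1-1/K$. Then
$$b(D)=\int_0^1s\,\psi(\delta_\beta(s))\,ds\ <\ \frac{R(D)}2,\qquad\delta_\beta(s)=\frac{K-1}{K-1+2^{\beta/s}},$$
where $\beta>0$ solves $\int_0^1\delta_\beta=D$.

(b) Let $\Theta$ have law $(p_k)$. For $s\in[0,1]$, let $m_k(s)=\min\{p_k,z_s\}$, with $z_s$ such that $\sum_km_k(s)=s$. Then
$$b(0)=H(\Theta)-\int_0^1\sum_km_k(s)\log\frac{s}{m_k(s)}\,ds.$$

In (a), $\delta_\beta(s)$ is the error rate of the head at which a fraction $s$ of the inputs remains. It has the form of exponential weights, with a temperature proportional to the rejection rate.

For two classes with probabilities $p\le1/2$ and $1-p$, integrating (b) gives
$$b(0)\ln2=\frac p2-p^2-\frac{p^2}2\ln p-\frac{1-p^2}2\ln(1-p).$$
As $p\to0$, this gives $b(0)\sim p\log e$, whereas $R(0)\sim p\log(1/p)$. The gain from Early Exit is therefore unbounded, even without errors.

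### 4.2 Comparison with separately optimized heads

A common strategy makes each head accurate on all inputs and chooses the exit rule afterwards. Yu et al. (2023) observe empirically that this mismatch between training and testing hurts. For random labels, it can remove the entire gain.

**Proposition 4.2.** Consider the $N$-fold problem with uniform labels. For $\ell\in[M]$, let $g^\ell$ be a classifier without rejection, computed from the seed and a fixed number $t_\ell$ of initial parameter bits. Let $\delta_\ell$ be its risk, and suppose that $t_\ell\le N(R(\delta_\ell)+\gamma)$. Then any network that exits only at the times $t_\ell$, with prediction $g^\ell$, and has risk $D$, has budget at least
$$N\,R\Big(D+\sqrt{M\gamma/2}\Big).$$

Thus, if a fixed number of heads are each nearly optimal for their size, no exit rule does appreciably better than a static model. Such heads exist with $\gamma\to0$ as $N\to\infty$, since this source is successively refinable (Equitz and Cover, 1991). By Proposition 4.1, a network designed for Early Exit needs less than half the static budget.

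## 5 Conclusion

We have determined the optimal budget of Early Exit to leading order, in parameter bits for every finite problem and in gates for many independent copies of a problem. In both cases the answer is expressed through classifiers with reject option. For noiseless problems, confidence-based exits with a geometric law are nearly optimal in bits read, provided that the heads learn from the inputs that exit. We do not know whether an explicit procedure can avoid the logarithm in Theorem 3.6, or how to obtain its guarantee when the posterior must be approximated.

# Supplementary Material

## A Tools

Besides standard information inequalities, we use two published results.

*Li and El Gamal (2018).* For finite-valued $(\Theta,V)$ with $I=I(\Theta;V)$, there are a variable $Z$ independent of $\Theta$ and a function $V'$ of $(\Theta,Z)$ such that $(\Theta,V')$ has the law of $(\Theta,V)$ and $H(V'\mid Z)\le I+\log(1+I)+4$.

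*Lupanov (1958).* Every Boolean function of $m$ variables has a circuit with at most $(1+o(1))2^m/m$ two-input gates, uniformly over functions.

**Lemma A.1.** Let $\Theta,V_1,\dots,V_M$ be finite-valued, and let $\Delta_\ell=I(\Theta;V_\ell\mid V_1,\dots,V_{\ell-1})$. Their joint law can be realized with a seed independent of $\Theta$ and consecutive self-delimiting codewords, functions of $\Theta$ and the seed, as follows. The seed and the first $\ell$ codewords determine $V_1,\dots,V_\ell$. Codeword $\ell$ has expected length at most $\Delta_\ell+\log(1+\Delta_\ell)+5$.

*Proof.* For each $\ell$ and each value $v$ of $(V_1,\dots,V_{\ell-1})$, apply the result of Li and El Gamal to the law of $(\Theta,V_\ell)$ given $v$, with an independent variable $Z_{\ell,v}$. Generate the $V_\ell$ in order. Since $Z_{\ell,v}$ is independent of $(\Theta,V_1,\dots,V_{\ell-1})$, the joint law is correct. Encode $V_\ell$ by an optimal prefix code given $v$ and $Z_{\ell,v}$, which costs at most one bit above the entropy. Average over $v$ with Jensen's inequality. ∎

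**Lemma A.2.** In a network, let $t$ be a finite random time such that $\{t=j\}$ is determined by $(\omega,w_{1:j})$. If $V$ is a function of $(\omega,w_{1:t})$, then $I(\Theta;V)\le\mathbb E\,t$.

*Proof.* Given $\omega$, the possible strings $w_{1:t}$ form a prefix-free set. Since $\omega$ is independent of $\Theta$, Kraft's inequality gives $I(\Theta;V)\le H(w_{1:t}\mid\omega)\le\mathbb E\,t$. ∎

**Lemma A.3.** Let $\Theta_1,\dots,\Theta_N$ be i.i.d., and let $J$ be uniform on $[N]$ and independent of $(\Theta_{1:N},V)$. Then $N\,I(\Theta_J;V,J)\le I(\Theta_{1:N};V)$.

*Proof.* The left side equals $\sum_i\big(H(\Theta_i)-H(\Theta_i\mid V)\big)$. Use independence and the subadditivity of conditional entropy. ∎

**Lemma A.4.** Let $Y\in[K]$ and $V\in[K]\cup\{\mathfrak R\}$ be random, and let $r=1-\max_k\mathbb P(Y=k)$. Then
$$I(Y;V)\ge\frac{r\,\mathbb P(V\ne\mathfrak R)}{2\ln2}-\mathbb P(V\notin\{Y,\mathfrak R\}).$$

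*Proof.* Let $q$ and $q'$ be the probabilities of the event $\{V\notin\{Y,\mathfrak R\}\}$ under the joint law and under the product of the marginals. Apply the Donsker–Varadhan inequality to $-\ln2$ times the indicator of this event. It gives
$$I(Y;V)\ln2\ge-q\ln2-\ln(1-q'/2)\ge-q\ln 2+q'/2.$$
Finally, $q'\ge r\,\mathbb P(V\ne\mathfrak R)$. ∎

For a chain, write $S_\ell=\sum_{j>\ell}\varepsilon^j$ and $I_\ell=I(\Theta;h^1,\dots,h^\ell)$, with $I_0=0$. Summation by parts gives two expressions for its *cost*:
$$\sum_\ell\varepsilon^\ell I_\ell=\sum_\ell S_{\ell-1}(I_\ell-I_{\ell-1}).\tag{1}$$

## B Proofs

**Proof 1 (Theorem 3.3).** *Lower bound.* Given a network, sort the inputs by $\tau(x)$, breaking ties in a fixed way, and label them by its outputs. This schedule has the same excess risk. Let
$$t_\varepsilon=\min\{t:\mu(\tau\le t)\ge\varepsilon\}.$$
Running $\Phi$ on all inputs shows that $t_\varepsilon$ satisfies the condition of Lemma A.2, and that $W_\varepsilon$ is a function of $(\omega,w_{1:t_\varepsilon})$. Since $\varepsilon\mapsto t_\varepsilon$ is the quantile function of $\tau$ under $\mu$,
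$$\mathbb E\,\tau(X)=\int_0^1\mathbb E\,t_\varepsilon\,d\varepsilon\ge\int_0^1I(\Theta;W_\varepsilon)\,d\varepsilon.$$

*Upper bound.* Take a schedule with excess risk at most $D$ and area $A'$. Put $u_j=(1+\eta)^{-j}$ and $V_j=W_{1-u_j}$. Each $V_j$ determines the previous ones, and $V_j$ is the whole list once $u_j<\min_x\mu(x)$. Let $\Delta_j=I(\Theta;V_j)-I(\Theta;V_{j-1})$. Since $I(\Theta;W_\varepsilon)$ is nondecreasing in $\varepsilon$,
$$\sum_{j\ge1}u_{j-1}\Delta_j=(1+\eta)\sum_{j\ge1}(u_j-u_{j+1})I(\Theta;V_j)\le(1+\eta)A'.\tag{2}$$

Use the codewords of Lemma A.1 as parameters. An input exits, with its listed label, as soon as it appears in a decoded $V_j$. The excess risk is that of the schedule. In every realization, the inputs that read codeword $j$ have mass at most $u_{j-1}$. The budget is therefore at most
$$\sum_ju_{j-1}\big(\Delta_j+\log(1+\Delta_j)+5\big).$$
As $\sum_ju_{j-1}=1+1/\eta$, inequality (2) and Jensen's inequality give the stated bound with $A'$ in place of $A$. Let $A'\downarrow A$. For the last claim, take $\eta=\sqrt{\log(A+2)/(A+2)}\le1$. ∎

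**Proof 2 (Theorem 3.5).** *Lower bounds.* Fix $M$ and a network or circuit with excess risk at most $D$. Let $t_j$ be the smallest cost at which a mass at least $j/M$ of the inputs has exited. Let $H^j$ be the classifier that stops at cost $t_j$ and rejects the remaining inputs. By the quantile formula, the budget is at least $\frac1M\sum_{j<M}\mathbb E\,t_j$.

With $J$ uniform, the classifiers $h^j=H^j(J,\cdot)$ form a chain for the task $\Theta_J$. It has the same excess risk, and $S_j\le1-j/M$. By (1) and Lemma A.3,
$$b(D)\le\frac1M\sum_{j=1}^MI_j\le\frac1{NM}\sum_{j<M}I(\Theta_{1:N};H^1,\dots,H^j)+\frac{\log|\mathcal T|}M.\tag{3}$$
For bits, the $j$-th information in the last sum is at most $\mathbb E\,t_j$ by Lemma A.2. Letting $M\to\infty$ gives $B_N^*(D)\ge Nb(D)$.

For gates, keep a register of $k_0$ wires, initially zero. Replace each head by a test that the register is zero, followed by a conditional copy of the head's word into it. This takes at most $3k_0$ gates. Hence $(H^1,\dots,H^j)$ is computed by an ordinary circuit with at most $t_j$ gates, $v=n+O(1)$ input wires and at most $Mk_0$ outputs.

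We count the tuples computable with at most $t$ gates. In a minimal circuit with $t'$ gates, all gates compute different functions, so its $t'!$ numberings are distinct. The number of tuples is therefore at most
$$\sum_{t'\le t}\frac{16^{t'}(t'+v)^{2t'+Mk_0}}{t'!}.$$
Since $(t'+v)^{t'}/t'!\le e^{t'+v}$, the logarithm of this number is at most $(n+7)t+O(n)$, uniformly in $t\le N$.

Now condition on $\min\{t_j,N+1\}$, which has entropy $O(n)$. When $t_j\le N$, use the count above. When $t_j>N$, the conditional information is at most $N\log|\mathcal T|\le(n+7)t_j$ for large $n$. Thus
$$I(\Theta_{1:N};H^1,\dots,H^j)\le(n+7)\,\mathbb E\,t_j+O(n).$$
Insert this in (3), let $N\to\infty$, and then let $M\to\infty$. We obtain $\liminf nG_N^*(D)/N\ge b(D)$.

*Upper bounds.* Fix a chain with excess risk at most $D$, put $\Delta_\ell=I_\ell-I_{\ell-1}$, and fix $\eta>0$. Apply Lemma A.1 to a block of $m$ independent copies of the task and its chain. For large $m$, codeword $\ell$ has expected length at most $m(\Delta_\ell+\eta)$.

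Form a group of $m'$ blocks with independent seeds, where $m$ and $m'$ are powers of two and $Q=mm'\ge1/\eta$. By the law of large numbers, for large $m'$ the following holds with probability at least $1-\eta$: for every $\ell$, the $\ell$-th codewords of the group have total length at most $Q(\Delta_\ell+2\eta)$. Call the group *bad* otherwise.

Split the $N$ tasks into groups, using the same seeds for every group. Store the following tables in order, each with one entry per group:

- one bit saying whether the group is bad;
- for $\ell=1,\dots,M$, the $\ell$-th codewords of a good group, padded to $\lfloor Q(\Delta_\ell+2\eta)\rfloor$ bits (zeros for a bad group);
- the Bayes labels of all inputs of the group.

An input in a good group follows its chain. An input in a bad group waits for the last table, where it incurs no excess loss. The excess risk is at most $D$. The expected number of bits read, divided by $N$, is at most
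$$\eta+\sum_\ell(S_{\ell-1}+\eta)(\Delta_\ell+2\eta)+\eta|\mathcal X|\lceil\log K\rceil.$$
This tends to the cost (1) as $\eta\to0$.

To build a circuit, note that each bit position of a table is a Boolean function of the $n-\log Q$ bits that address the group. By Lupanov's theorem, these $N/Q$ stored bits cost at most $(1+o(1))N/(Qn)$ gates. After each table, the decision depends on $x$, on the position inside the group and on a bounded number of retrieved bits. It costs $O(1)$ gates and one head. The expected cost is thus at most $(1+o(1))/n$ times the bound on the number of bits, plus $O(1)$. ∎

**Proof 3 (Theorem 3.6).** Let $\mathcal F_t$ be generated by $(X_j,Y_j)_{j<t}$. The measure $\nu_t$ always has mass $s_t$. The conditional mistake probability is
$$m_t:=\mathbb P\big(g_t(X_t)\ne Y_t\mid\mathcal F_t\big)=\frac\lambda{s_t}\sum_x\sigma_t(x)r_t(x)=\frac\lambda{s_t}\sum_x\nu_t(x)\min\{r_t(x),\kappa_t\}.\tag{4}$$

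*Risk and budget.* Given the task and the training run, the test input equals $x$ and exits at head $t$ with probability $\sigma_t(x)$. The risk is therefore $\sum_t\mathbb E\sum_x\sigma_t(x)r_t(x)=D_\lambda$.

Put the sampling randomness and the exit coins in the seed. Head $t$ can then be computed from the seed and $Y_0,\dots,Y_{t-1}$. Encode the labels in blocks of $\lambda$, each with an optimal prefix code given the sampling randomness and the earlier blocks. By Fano's inequality, block $j\ge0$ has expected length at most
$$1+\sum_{t=j\lambda}^{j\lambda+\lambda-1}\varphi(\mathbb E\,m_t).$$
Given the task and the training run, this block is read with probability at most $s_{j\lambda}$. We have $s_{j\lambda}\le e^{-j}$, and $s_{j\lambda}\le e\,s_t$ for every $t$ in the block. By Jensen's inequality with the weights $s_t/\lambda$, the budget is at most
$$2+e\sum_ts_t\varphi(\mathbb E\,m_t)\le2+e\lambda\varphi(D_\lambda).$$

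*Oracle inequality.* Take any schedule with labels $g$, risk at most $D$ and area $A'$. Let it be independent of the training run given $\Theta$. For $u\in(0,1)$, let $J_t(u)$ be the mutual information between $W_{1-u}$ and $Y_t$ given $X_t$, under the conditional law given $\mathcal F_t$. Given $\mathcal F_t$, the point $X_t$ is independent of the task and the schedule. The chain rule and data processing therefore give $\sum_t\mathbb E\,J_t(u)\le I(\Theta;W_{1-u})$. Hence
$$A'\ge\sum_t\mathbb E\int_0^{s_{t+1}}J_t(u)\,du.\tag{5}$$

Let $a(x)$ be the probability given $\mathcal F_t$ that $x$ is listed in $W_{1-u}$, and let $q_t(x)=\mathbb P(g(x)\ne f_\Theta(x)\mid\mathcal F_t)$. Apply Lemma A.4 at each $x$, with $V=g(x)$ if $x$ is listed and $V=\mathfrak R$ otherwise. With $c_0=1/(2\ln2)$,
$$J_t(u)\ge\frac\lambda{s_t}\sum_x\sigma_t(x)\big(c_0\,r_t(x)a(x)-q_t(x)\big).$$

The unlisted inputs always have mass at most $u$, and $\sigma_tr_t\le\kappa_t\mu$. Thus
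$$\sum_x\sigma_t(x)r_t(x)(1-a(x))\le\kappa_tu.$$
The inputs with $r_t<\kappa_t$ exit entirely, so those with $r_t\ge\kappa_t$ have $\nu_t$-mass at least $s_{t+1}$. By (4), $\lambda\kappa_t/s_t\le m_t/s_{t+1}$. Combining these facts,
$$J_t(u)\ge c_0\,m_t\Big(1-\frac u{s_{t+1}}\Big)-\frac\lambda{s_t}\sum_x\sigma_t(x)q_t(x).$$
Integrating over $u$,
$$\int_0^{s_{t+1}}J_t(u)\,du\ge\Big(1-\frac1\lambda\Big)\Big(\frac{c_0}2s_tm_t-\lambda\sum_x\sigma_t(x)q_t(x)\Big).$$

Since $\sigma_t$ is $\mathcal F_t$-measurable and $\sum_t\sigma_t=\mu$, each error of the schedule is counted once:
$$\sum_t\mathbb E\sum_x\sigma_t(x)q_t(x)=\mathbb E\sum_x\mu(x)\mathbf 1\{g(x)\ne f_\Theta(x)\}\le D.$$
Then (5) gives $A'\ge(\lambda-1)(c_0D_\lambda/2-D)$. As $2/c_0<3$ and $A(D)\le B^*(D)$, the oracle inequality follows.

For the last claim, $\lambda-1\ge B/D$ gives $D_\lambda\le6D$. We have $\varphi(u)\le u\log(eK/u)$, and the right side increases on $(0,K]$. As $6D\le K$ and $\lambda\le2+B/D$, the budget is at most
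$$6e(B+2D)\log(K/D)+2\le30B\log(K/D).\qquad∎$$

**Proof 4 (Proposition 3.7 and Corollary 3.8).** Given a schedule, let $h^j$ accept the inputs listed in the segment $V_j$ of Proof 1. Then $I_j\le I(\Theta;V_j)$ and $S_j\le u_j$. By summation by parts and (2), this chain costs at most $(1+\eta)A'$. Hence $b(D)\le A(D)\le B^*(D)$.

*Lower bounds.* Take a chain with risk at most $D$, independent of the sample given $\Theta$, and put $V=(h^1,\dots,h^\ell)$. Use Fano's inequality on the event that one of these heads accepts, and the bound $\log K$ on its complement. By the concavity and monotonicity of $\varphi$,
$$H(Y\mid X,V)\le\varphi(D)+S_\ell\log K.$$
Given $X_{n+1}$ and the first $n$ examples, the information between $V$ and $Y_{n+1}$ is therefore at least $(L_n-\varphi(D)-S_\ell\log K)_+$. By the chain rule and data processing,
$$I_\ell\ge\sum_n\big(L_n-\varphi(D)-S_\ell\log K\big)_+ .$$
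For $M=1$ this is the static bound. In general, multiply by $\varepsilon^\ell=S_{\ell-1}-S_\ell$ and sum over $\ell$. The cost is at least
$$\int_0^1\sum_n\big(L_n-\varphi(D)-s\log K\big)_+\,ds=\frac1{2\log K}\sum_n\big(L_n-\varphi(D)\big)_+^2,$$
where the equality uses $L_n\le\log K$.

*Upper bounds.* The sequence $\rho_n$ decreases to zero, because $\mathcal X$ is finite and the labels are noiseless. Let $n_0$ be the first index with $\rho_{n_0}\le D$. Form a chain from Chow's rule at the sample sizes $0,\dots,n_0$, and force the last head to accept.

The unforced exits contribute at most $D$ to the risk, and the forced ones at most $\rho_{n_0}\le D$. The heads up to size $n$ are functions of the first $n$ examples, so they hold at most $\sum_{j<n}L_j$ bits about $\Theta$. The cost is thus at most $\sum_{n<n_0}\rho_nL_n$. Merging the chain into a single classifier gives the static bound.

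For the corollary, $n_0\le(C/D)^{1/\alpha}$, and summing powers gives the upper bounds. For the lower bounds, apply the proposition at $2D$ and keep the indices with $c(n+1)^{-\alpha}\ge2\varphi(2D)$. They lie in the assumed range, and their number is of order $\tilde D^{-1/\alpha}$. ∎

**Proof 5 (Proposition 4.1).** (a) Let $\delta_j$ be the error probability of a chain given that it exits at head $j$. Fano's inequality on each exit event gives $I_\ell\ge\sum_{j\le\ell}\varepsilon^j\psi(\delta_j)$. Set $\delta(s)=\delta_j$ on $(S_j,S_{j-1}]$. Then $\int_0^1\delta\le D$, and the cost is at least
$$\sum_j\varepsilon^jS_{j-1}\psi(\delta_j)\ge\int_0^1s\,\psi(\delta(s))\,ds.$$
For each $s>0$, the strictly convex function $\delta\mapsto s\psi(\delta)+\beta\delta$ is minimized at $\delta_\beta(s)$. This proves the lower bound. The constant choice $\delta\equiv D$ has value $R(D)/2$ and differs from $\delta_\beta$, which gives the strict inequality.

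Conversely, draw the exit index $\bar\ell$ uniformly on $[M]$, independently of $\Theta$. Let $\delta_j$ be the average of $\delta_\beta$ over $(1-j/M,\,1-(j-1)/M]$. Given $\bar\ell=j$, predict $\Theta$ with probability $1-\delta_j$ and a uniform other label otherwise. Heads before $\bar\ell$ reject, and all others output this prediction. The risk is $D$ and $I_\ell=\frac1M\sum_{j\le\ell}\psi(\delta_j)$. The cost tends to the integral as $M\to\infty$.

(b) Let $F(s)$ be the integrand. By concavity, it is the maximum of $\sum_km_k\log(s/m_k)$ over $0\le m_k\le p_k$ with $\sum_km_k=s$. It is nondecreasing in $s$. Indeed, each $m_k(s)$ is nondecreasing, and the function $\sum_km_k\log(\sum_jm_j/m_k)$ has nonnegative partial derivatives.

In a chain without errors, an accepted input reveals $\Theta$. So $I_\ell\ge H(\Theta)-F(S_\ell)$, and the cost is at least $H(\Theta)-\int_0^1F$. Conversely, define a variable $U$ by $\mathbb P(\Theta=k,U\le s)=m_k(s)$. Let head $\ell$ output $\Theta$ if $U>1-\ell/M$ and reject otherwise. Then $\varepsilon^\ell=1/M$ and $I_\ell=H(\Theta)-F(1-\ell/M)$. Let $M\to\infty$. ∎

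**Proof 6 (Proposition 4.2).** Fix $\ell$. Let $\varepsilon^\ell$ be the probability of exiting at head $\ell$. Let $\delta'_\ell$ and $\delta''_\ell$ be the error probabilities of $g^\ell$ given this event and given its complement. The event and the prediction are determined by the input, the seed and the first $t_\ell$ bits. Lemmas A.2 and A.3 and Fano's inequality give
$$\frac{t_\ell}N\ge\varepsilon^\ell\psi(\delta'_\ell)+(1-\varepsilon^\ell)\psi(\delta''_\ell)\ge\psi(\delta_\ell)+2\varepsilon^\ell(\delta'_\ell-\delta_\ell)^2,$$
where the second step uses $\psi''\ge4$.

Since $R\le\psi$, the assumption yields $\varepsilon^\ell|\delta'_\ell-\delta_\ell|\le\sqrt{\varepsilon^\ell\gamma/2}$. We have $D=\sum_\ell\varepsilon^\ell\delta'_\ell$, so the Cauchy–Schwarz inequality gives
$$\sum_\ell\varepsilon^\ell\delta_\ell\le D+\sqrt{M\gamma/2}.$$
Finally, $R$ is convex and nonincreasing, so the budget satisfies
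$$\sum_\ell\varepsilon^\ell t_\ell\ge N\sum_\ell\varepsilon^\ell R(\delta_\ell)\ge N\,R\Big(D+\sqrt{M\gamma/2}\Big).\qquad∎$$
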